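# When Are Fractional Splines Optimal? Estimation of Lévy-Driven Fractal Processes of Finite Variance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blu and Unser showed that the Wiener estimator of a fractional Brownian motion, given its noisy integer samples, is a fractional smoothing spline. We replace the Gaussian innovation by any centered Lévy white noise of finite variance and allow every Hurst exponent $H>0$. The measurement noise is stationary and Gaussian with a spectral density, possibly zero. We compare the spline with all estimators, linear or not, that follow polynomial trends. Between the samples, the spline is optimal if and only if the innovation is Gaussian or the signal is a Lévy process observed without noise. At a fixed signal-to-noise ratio, its excess risk is a nonincreasing function of the sampling step $T$. The excess tends to zero as $T\to\infty$ under two conditions: the innovation has a Gaussian part or a jump measure bounded below on an interval, and the noise is a moving average with summable weights. We then find its leading term, with the exact constant. Outside the optimal cases, the order is $1/T$ for skewed innovations (if $H>1/4$, with more than four moments) and $1/T^2$ otherwise (if $H>1/3$, with more than six moments).**

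***Index Terms*—Fractional splines, Lévy white noise, minimum mean-square error (MMSE) estimation, sparse stochastic processes, Wiener filtering.**

## I. Introduction

Fractional Brownian motion (fBm) solves $\partial_\tau^\gamma x=w$, where $\partial_\tau^\gamma$ is a fractional derivative of order $\gamma=H+1/2$ and $w$ is Gaussian white noise. Blu and Unser proved that its best polynomial-reproducing linear estimator from noisy integer samples is a smoothing spline of degree $2H$, for noninteger $H$ [1, Theorem 3]. For $H<1$, they also showed that the posterior mean is a fractional spline [1, Theorem 2]. These results continue the work of Kimeldorf and Wahba [2] and Matheron [3]. Unser [4] has recently extended the correspondence to generalized Gaussian processes with finitely many measurements, including fBm of higher order.

The same equation is a standard model for sparse signals when $w$ is a non-Gaussian Lévy noise [5]. If the variance is finite, the spline remains the best linear estimator, since this property involves only covariances. The question is how much a nonlinear estimator can gain.

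The exact results that we know of concern first-order operators. Amini *et al.* showed that linear interpolation is optimal for Lévy processes [6], and that the Bayesian interpolator of a first-order autoregression is linear for symmetric stable innovations [7]. On the asymptotic side, Kalman-type filters are nearly optimal for noisy state-space models close to a diffusion limit [8], [9]. For one scalar observation in Gaussian noise, the gain can be read from the expansion of the Fisher information in [10].

Our setting differs in several ways. Fractional operators have no finite-dimensional state, there are infinitely many samples, and the samples may be exact. With a compound Poisson innovation, even finitely many samples may have no joint density. Weak convergence to fBm gives no control of conditional means in this situation.

We extend the theorem of [1] to Lévy innovations of finite variance. Theorem 1 lists all cases in which the spline is exactly optimal. Theorem 2 shows that its excess risk is monotone in the sampling step. Theorem 3 proves, under a regularity condition on the innovation and a summability condition on the noise, that the excess vanishes for large steps. With enough moments, and with $H>1/4$ or $H>1/3$, it also gives the exact leading term. The main tool is a masking lemma: with overwhelming probability, the effect of one jump on an arbitrarily long block of data can be reproduced exactly by small changes in the other jumps and in the noise.

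Section II describes the estimator and Section III the stochastic model. The results are stated and discussed in Section IV. The longer proofs are in the appendices.

## II. Fractional Spline Estimators

Fix $H>0$, $\gamma=H+1/2$, $N=\lfloor H\rfloor$, a phase $\tau\in\mathbb R$, and a location $t\in\mathbb R$. The operator $\partial_\tau^\gamma$ has frequency response $|\omega|^\gamma e^{j\pi\tau\operatorname{sgn}\omega}$. It equals $\pm d/dt$ when $\gamma=1$ and $\tau\in\frac12+\mathbb Z$. We call this case the *ordinary derivative*.

Let $\Lambda\in L_1(0,2\pi)$ be the spectral density of the noise. With $\omega_k=\theta+2\pi k$, put

$$R_t(\theta)=\sum_{k\in\mathbb Z}\frac{e^{-j\omega_kt}}{|\omega_k|^{2\gamma}},\qquad R=R_0,\qquad \Phi_t=\frac{R_t}{R+\Lambda},\qquad \Phi_t^0=\frac{R_t}{R}.$$

The smoothing spline of [1] is

$$\tilde x(t)=\sum_k y[k]\varphi_\Lambda(t-k),\qquad \sum_k\varphi_\Lambda(t-k)e^{-jk\theta}=\Phi_t(\theta).\tag{1}$$

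For $\Lambda=0$ it is the spline interpolant. Separating the term $k=0$ gives, for $|\theta|<2\pi$,

$$R=\frac{1+|\theta|^{2\gamma}\rho}{|\theta|^{2\gamma}},\qquad \Phi_t^0=e^{-j\theta t}+\frac{|\theta|^{2\gamma}\rho_t}{1+|\theta|^{2\gamma}\rho},\tag{2}$$

where $\rho>0$ and $\rho_t$ are smooth. The $i$th derivative of the last fraction is $O(|\theta|^{2\gamma-i})$ at the origin. Hence $\varphi_0(t-k)=O(|k|^{-2\gamma-1})$, and $\varphi_0$ reproduces polynomials of degree at most $N$.

Let $r(\omega)=|\omega|^{-\gamma}e^{j\pi\tau\operatorname{sgn}\omega}$. Let $a$ be the $2\pi$-periodic function equal to $e^{j\tau(\theta-\pi)}R(\theta)^{-1/2}$ on $(0,2\pi)$. Define two real functions in $L_2(\mathbb R)$ by

$$\hat\phi(\omega)=r(\omega)a(\omega),\qquad \hat\psi(\omega)=r(\omega)\big(e^{-j\omega t}-\Phi_t(\omega)\big).\tag{3}$$

The integer shifts of $\phi$ are orthonormal. Their closed span $V$ is a space of fractional splines of degree $\gamma-1$. We collect them in the vector

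$$b(s)=(\phi(s-k))_{k\in\mathbb Z}.$$

The function $\psi$ will be the kernel of the estimation error. Its inner products with the shifts of $\phi$ are the Fourier coefficients of $\bar aR_t\Lambda/(R+\Lambda)$. Since $R_t$ is analytic on $(0,2\pi)$ and not identically zero,

$$\psi\perp V\iff\Lambda=0.\tag{4}$$

Write $g\in\mathcal L_p$ if $\sum_k|g(\cdot-k)|\in L_p(0,1)$. The following facts are proved in Appendix I.

*Lemma 1:* Let $p\ge2$ and $H>1/2-1/p$. The value $p=2$ is always allowed.

1) We have $\phi\in\mathcal L_p$ and $\sum_k\phi(s-k)=1$ a.e., and $a$ has summable Fourier coefficients. If $\Lambda$ has summable Fourier coefficients, then so do $\Phi_t$ and $R/(R+\Lambda)$, and $\psi\in\mathcal L_p$.
2) Except for the ordinary derivative, the map $(s,u)\mapsto ub(s)$ is injective for $u\ne0$ and $s$ outside a null set.
3) Suppose that $\Lambda$ has summable Fourier coefficients and that $\int\psi(s)b(s)^{\otimes m}ds=0$ for an integer $m$ with $2\le m\le p-1$. Then $\Lambda=0$, and either $t\in\mathbb Z$ or the operator is the ordinary derivative.

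## III. Stochastic Modeling of Non-Gaussian Fractal Processes

### A. Innovation Model

A centered Lévy white noise $w$ of unit variance has the characteristic form $Ee^{j\langle w,g\rangle}=\exp\int f(g(s))\,ds$, where

$$f(\xi)=-\frac{\sigma^2\xi^2}{2}+\int(e^{ju\xi}-1-ju\xi)\,\nu(du),\qquad \sigma^2+\int u^2\nu(du)=1.$$

Here $\nu$ is the Lévy measure and $\sigma^2$ is the Gaussian share of the variance. The map $g\mapsto\langle w,g\rangle$ is an isometry on $L_2(\mathbb R)$. For $i\ge3$, we write $\kappa_i=\int u^i\nu(du)$ for the cumulants, when they exist.

For $T>0$, let $w_T$ be the noise with exponent $Tf(\xi/\sqrt T)$. It has $T$ times as many jumps as $w$, each divided by $\sqrt T$. Our signal is

$$x(t)=\langle w_T,k_t\rangle,\qquad \hat k_t(\omega)=r(\omega)\big(e^{-j\omega t}-\ell_\omega(t)\big),\tag{5}$$

where $\ell_\omega$ is the polynomial of degree at most $N$ that interpolates $t\mapsto e^{-j\omega t}$ at $0,\dots,N$. The bracket is $O(|\omega|^{N+1})$ at the origin, so $k_t\in L_2$ for every $H>0$, integers included.

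When $\nu=0$ and $H<1$, this is fBm. For noninteger $H>1$, it is the extended fBm of [1] minus its interpolating polynomial, which does not affect the errors studied below.

The data are $y[k]=x(k)+n[k]$ for $k\in\mathbb Z$. The noise $n$ is centered, stationary, Gaussian and independent of $w_T$, with spectral density $\Lambda$.

The parameter $T$ can be read as a sampling step. Sample the process driven by $w$ with step $T$, and divide time by $T$ and amplitudes by $T^H$. Up to a polynomial, the result is (5). Keeping $\Lambda$ fixed keeps the signal-to-noise ratio fixed.

### B. The Data and the Error of the Spline

Let $P(\theta)=\sum_kp_ke^{-jk\theta}$ be a trigonometric polynomial divisible by $(1-e^{-j\theta})^{N+1}$. The variable $y\{P\}=\sum_kp_ky[k]$ has variance $\frac1{2\pi}\int|P|^2(R+\Lambda)$, and the kernel of its signal part has Fourier transform $rP$.

Such polynomials are dense in $L_2((R+\Lambda)d\theta)$, so $y\{P\}$ extends to that space. The functions $ae^{-jk\theta}$ also span a dense subspace. Therefore the variables

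$$Z_k=y\{ae^{-jk\theta}\}=\langle w_T,\phi(\cdot-k)\rangle+n\{ae^{-jk\theta}\}$$

generate the same $\sigma$-field as the differences $\Delta^{N+1}y$. Their covariance $\Sigma$ is the convolution with frequency response $1+\Lambda/R$.

We interpret the series (1) as $\sum_ky[k]\varphi_0(t-k)+y\{\Phi_t-\Phi_t^0\}$. The first sum converges in mean square because $\|y[k]\|_2=O(|k|^{N+1})$. The error is then

$$e=x(t)-\tilde x(t)=\langle w_T,\psi\rangle-n\{\Phi_t\}.$$

It is uncorrelated with every $Z_k$, because $R_t-\Phi_t(R+\Lambda)=0$.

If the innovation had variance $v$, a linear estimator with frequency response $\Phi$ would have risk

$$\frac1{2\pi}\int_0^{2\pi}\Big(v\sum_k\frac{|e^{-j\omega_kt}-\Phi|^2}{|\omega_k|^{2\gamma}}+\Lambda|\Phi|^2\Big)d\theta.$$

Pointwise minimization in $\Phi$ gives

$$J(v)=\frac1{2\pi}\int_0^{2\pi}\Big(vR-\frac{v^2|R_t|^2}{vR+\Lambda}\Big)d\theta,\qquad J(0)=0.$$

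By density, $J(v)$ is also the infimum of this risk over the estimators obtained by adding a finite combination of the $Z_k$ to $\tilde x(t)$. In our model, $Ee^2=J(1)$ for all $\nu$ and $T$.

### C. Nonlinear Competitors

An estimator *follows polynomial trends* if adding a polynomial of degree at most $N$ to the data adds its value at $t$ to the estimate. For linear estimators, this is condition (26) of [1]. When $\Lambda=0$ it is no restriction, since $y[0]=\dots=y[N]=0$.

Two such estimators differ by a function of $\Delta^{N+1}y$. The best one is therefore $\tilde x(t)+E[e\mid Z]$, and its risk is $J(1)-D_T(t)$, where

$$D_T(t)=E\big(E[e\mid Z]\big)^2.$$

We call $D_T(t)$ the *excess risk* of the spline.

## IV. Optimal Estimation of Non-Gaussian Fractal Signals

### A. Exact Optimality

*Theorem 1:* In the model of Section III, $D_T(t)=0$ if and only if one of the following holds:

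1) $\nu=0$;
2) $\Lambda=0$ and $t\in\mathbb Z$;
3) $\Lambda=0$ and the operator is the ordinary derivative.

*Theorem 2:* In the same model, $T\mapsto D_T(t)$ is nonincreasing. Except for the ordinary derivative,

$$\lim_{T\to0}D_T(t)=J(1)-J(\sigma^2).$$

Both theorems are proved in Appendix II.

Case 1 contains [1, Theorem 3], and case 3 is the situation of [6]. The new statement is that there are no other nontrivial cases. Apart from case 3, optimality at a single noninteger point already forces the innovation to be Gaussian. This is in the spirit of the classical regression characterizations of the normal law [11].

Theorem 2 says that, for small steps, the best nonlinear estimator does as well as if the jumps were known. For exact samples and $t\notin\mathbb Z$, the efficiency $1-D_T/J(1)$ of the spline starts from the Gaussian share $\sigma^2$.

### B. Asymptotic Optimality and the Exact Rate

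We use two assumptions.

- **(A1)** Either $\sigma>0$, or $\nu$ dominates a positive multiple of Lebesgue measure on some interval.
- **(A2)** $n=d*\chi$, where $d\in\ell_1$ and the $\chi_i$ are independent standard normal variables. The choice $d=0$ is allowed.

Assumption (A1) holds whenever $\nu$ has a density that is continuous and positive at one point. This covers Laplace and gamma innovations, as well as compound Poisson innovations with a piecewise-continuous amplitude density.

*Theorem 3:* Assume (A1) and (A2).

1) For every $H>0$, $D_T(t)\to0$ as $T\to\infty$.
2) Let $m=2$ if $\kappa_3\ne0$, and $m=3$ if $\kappa_3=0$. Suppose that $H>\frac12-\frac1{2m}$ and that $\int|u|^p\nu(du)<\infty$ for some $p>2m$. Then, with $K(s,s')=b(s)^{\mathsf T}\Sigma^{-1}b(s')$,

$$\lim_{T\to\infty}T^{m-1}D_T(t)=\frac{\kappa_{m+1}^2}{m!}\iint\psi(s)\psi(s')K(s,s')^m\,ds\,ds'.\tag{6}$$

The limit is finite. It is strictly positive outside the three cases of Theorem 1.

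The proof occupies Appendices III and IV. We add four remarks.

1) The innovation enters (6) through one cumulant. The double integral depends only on the linear estimation problem. For exact samples, $K$ is the reproducing kernel of $V$.
2) The proof shows where the gain comes from. Any fraction smaller than one of the leading term is obtained by adding to the spline a polynomial of degree $m$ in finitely many $Z_k$.
3) Take exact samples, $t\notin\mathbb Z$, and an operator other than the ordinary derivative. Under (A1), the efficiency of spline interpolation goes monotonically from $\sigma^2$ to $1$ as $T$ goes from $0$ to $\infty$.
4) The lower bound in (6) does not use (A1). We do not prove the upper bound without it. For smaller $H$ or fewer moments, we prove convergence only.

### C. Arbitrary Measurement Noise

A second conclusion of [1] is that the posterior mean belongs to the spline space. This property can be studied without assuming that the noise is Gaussian or stationary. Let $e^0$ and $D_T^0$ denote $e$ and $D_T$ for $\Lambda=0$.

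*Corollary 1:* Let $n$ be any random sequence independent of $w_T$, and let $\bar x(t)=E[x(t)\mid y]$. Then

$$E\Big|\bar x(t)-\sum_k\bar x(k)\varphi_0(t-k)\Big|^2\le D_T^0(t).\tag{7}$$

In particular, $\bar x$ is a fractional spline of degree $2H$ if $\nu=0$ or if the operator is the ordinary derivative. In all other cases, the left side of (7) is positive at every $t\notin\mathbb Z$, provided that the finite-dimensional characteristic functions of $n$ are nonzero on dense sets.

*Proof:* The difference in (7) is $E[e^0\mid y]$. By independence, it equals $E\big[E[e^0\mid(x(k))_k]\mid y\big]$, which gives (7). If it vanishes, then for every finitely supported sequence $c$,

$$0=E\big[e^0e^{j\sum c_kx(k)}\big]\;E\,e^{j\sum c_kn[k]}.$$

The first factor then vanishes on a dense set, and by continuity everywhere. Hence $D_T^0(t)=0$, and Theorem 1 applies. ∎

## V. Conclusion

Among Lévy innovations of finite variance, exact optimality of the fractional smoothing spline between the samples singles out the Gaussian one. The only exception is the noise-free interpolation of a Lévy process. Under (A1) and (A2), however, optimality is recovered monotonically as the sampling step grows at a fixed signal-to-noise ratio, even for exact samples. Formula (6) gives the remaining loss within its range of validity.

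Three cases are left open: large steps when (A1) fails, the rate for very rough signals, and innovations of infinite variance.

## Appendix I: Proof of Lemma 1

*Step 1—Summability:* For $|\theta|<2\pi$, define

$$\zeta(s,\theta)=\sum_{k\ne0}r(\omega_k)e^{j\omega_ks}=e^{j\theta s}\Big(\zeta(s,0)+\sum_{k\ne0}\big(r(\omega_k)-r(2\pi k)\big)e^{j2\pi ks}\Big).$$

Since $\gamma>1-1/p$, the Hausdorff–Young inequality gives $\zeta(\cdot,0)\in L_p(0,1)$. The last series and its $\theta$-derivatives have terms $O(|k|^{-\gamma-1})$. Hence $\zeta(s,\cdot)$ is smooth. For bounded $s$, its derivatives are locally bounded by $C(1+|\zeta(s,0)|)$.

Put $Y(s,\theta)=r(\theta)e^{j\theta s}+\zeta(s,\theta)$. Poisson summation and (2) give

$$\sum_k\phi(s-k)e^{jk\theta}=a(\theta)Y(s,\theta)=\frac{e^{j\tau\theta}}{\sqrt{1+|\theta|^{2\gamma}\rho}}\Big(e^{j\theta s}+\frac{\zeta(s,\theta)}{r(\theta)}\Big).\tag{8}$$

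Because $\gamma>1/2$, the functions $1/r$ and $|\theta|^{2\gamma}$ are locally in the Sobolev space $W^{1,2}$. The Fourier coefficients of a periodic function have $\ell_1$ norm at most a constant times its $W^{1,2}$ norm. Thus $a$ and $\Phi_t^0$ have summable coefficients, and

$$\sum_k|\phi(s-k)|\le C(1+|\zeta(s,0)|).$$

Setting $\theta=0$ in (8) gives the partition of unity.

Let $\psi^0$ be $\psi$ for $\Lambda=0$. The analog of (8) for $\psi^0$ is

$$r(\theta)(e^{-j\theta t}-\Phi_t^0)e^{j\theta s}+\zeta(s-t,\theta)-\Phi_t^0\,\zeta(s,\theta).$$

By (2), the same argument gives $\psi^0\in\mathcal L_p$.

If $\Lambda$ has summable coefficients, then so does $R/(R+\Lambda)=(1+|a|^2\Lambda)^{-1}$, by Wiener's lemma. Part 1 now follows from

$$\Phi_t=\frac{\Phi_t^0}{1+|a|^2\Lambda},\qquad \hat\psi-\hat\psi^0=\hat\phi\,\bar a\,\Lambda\,\Phi_t.$$

*Step 2—A separation property:* Exclude the ordinary derivative. We claim that, for functions $P_1,P_2$ that are smooth near $0$,

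$$P_1+P_2/r=0\ \text{ near }0\quad\Longrightarrow\quad P_1(0)=P_1'(0)=0.\tag{9}$$

Clearly $P_1(0)=0$, and the claim is immediate if $\gamma>1$. If $\gamma<1$, then $P_2=-rP_1=O(|\theta|^{1-\gamma})$. Hence $P_2(0)=0$ and $P_1=O(|\theta|^{1+\gamma})$. If $\gamma=1$, the one-sided derivatives give

$$\pm P_1'(0)+e^{\mp j\pi\tau}P_2(0)=0.$$

Since $\cos\pi\tau\ne0$, both unknowns vanish.

Suppose now that $ub(s)=u'b(s')$. By (8), property (9) applies with $P_1=ue^{j\theta s}-u'e^{j\theta s'}$. It gives $u=u'$ and $us=u's'$, which proves part 2.

*Step 3—Nonvanishing:* Sum the tensor in part 3 over some of its indices. The partition of unity gives $\int\psi\, b^{\otimes2}=0$ and $\int\psi\, b=0$. By (4), $\Lambda=0$.

Suppose that $t\notin\mathbb Z$ and that the operator is not the ordinary derivative. Fix $\theta\in(0,2\pi)$ and put $\Psi(s)=\sum_k\psi(s+k)e^{jk\theta}$. For small $\vartheta\ne0$, the identity $\int\psi\,b^{\otimes2}=0$ and (8) imply

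$$\int_0^1\Psi(s)\,Y(s,\theta-\vartheta)\Big(e^{j\vartheta s}+\frac{\zeta(s,\vartheta)}{r(\vartheta)}\Big)ds=0.$$

This has the form (9) in the variable $\vartheta$. Both terms are smooth by Hölder's inequality, since $p\ge3$. Here $P_1(\vartheta)=\sum_kr(\omega_k-\vartheta)\overline{\hat\psi(\omega_k)}$. As $r'(\omega)=-\gamma r(\omega)/\omega$, the conclusion $P_1'(0)=0$ reads

$$\sum_k\frac{d_k(\theta)}{\omega_k}=0,\qquad d_k(\theta)=\frac{e^{-j\omega_kt}-\Phi_t^0(\theta)}{|\omega_k|^{2\gamma}}.$$

By the definition of $\Phi_t^0$, we have $\sum_kd_k=0$. Hence, as $\theta\to0$,

$$d_0(\theta)\to\sum_{k\ne0}\frac{1-\cos2\pi kt}{|2\pi k|^{2\gamma}}>0.$$

The term $d_0/\theta$ diverges while the sum of the other terms stays bounded. This is a contradiction. ∎

## Appendix II: Proof of Theorems 1 and 2

Put $(e_T,Z_T)=\sqrt T(e,Z)$. Its characteristic exponent is proportional to $T$, say $T\Theta(\xi_0,\xi)$. We may therefore realize $(e_T,Z_T)_{T\ge0}$ as a Lévy process in the variable $T$. Then $D_T=T^{-1}\|E[e_T\mid Z_T]\|_2^2$.

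*Step 1—Monotonicity:* We adapt Courtade's argument for the Fisher information [12]. Let $S<T$ and $F=E[e_T\mid Z_T]$. Let $\bar F$ be the conditional expectation of $F$ given the process up to time $S$. It is a function of $Z_S$. We claim that

$$E[e_S\bar F]=\frac ST\|F\|_2^2,\qquad \|\bar F\|_2^2\le\frac ST\|F\|_2^2.\tag{10}$$

If $S/T=i/q$, then $F$ is a centered symmetric function of $q$ independent, identically distributed increments. The equality follows by symmetry. The inequality is that of Dembo, Kagan and Shepp [13]. It follows from the Hoeffding decomposition and from $\binom il\le\frac iq\binom ql$ for $l\ge1$.

The left side of the equality is continuous in $S$, and that of the inequality is monotone in $S$. So (10) holds for all $S<T$. Combining it with $E[e_S\bar F]\le\sqrt{SD_S}\,\|\bar F\|_2$ gives $D_T\le D_S$.

*Step 2—Small steps:* Let $e'$ be $e$ minus a finite combination of the $Z_k$, and let $\psi'$ be its kernel. Let $h$ be a bounded continuous function of finitely many coordinates that vanishes near the origin.

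For a finite-dimensional Lévy process $X$ and such a function, $T^{-1}Eh(X_T)$ tends, as $T\to0$, to the integral of $h$ against the Lévy measure [14, Corollary 8.9]. Here the Lévy measure is the image of $ds\,\nu(du)$ under $(s,u)\mapsto u(\psi'(s),b(s))$. Truncating $e'_T$ at level $c$ changes $T^{-1}E[e'_Th(Z_T)]$ by $O(1/c)$, uniformly in $T$. Therefore

$$\frac1TE\big(e'_T-h(Z_T)\big)^2\to Ee'^2+\iint\big(h(ub)^2-2u\psi'h(ub)\big)\,ds\,\nu(du).$$

Let $\mathcal H$ be the closure of the functions $h(ub(s))$ in $L_2(ds\,\nu(du))$, and let $P_{\mathcal H}$ be the orthogonal projector onto it. Optimizing over $h$ gives

$$\limsup_{T\to0}\,\big(J(1)-D_T\big)\le Ee'^2-\|P_{\mathcal H}(u\psi')\|^2.\tag{11}$$

The space $\mathcal H$ contains every square-integrable $h(ub(s))$, where $h$ is a Borel function of finitely many coordinates with $h(0)=0$. In particular, $\mathcal H\supset uV$.

Except for the ordinary derivative, $\mathcal H$ is the whole space. Indeed, let $g\perp\mathcal H$. For each $k$ and each $c>0$, the finite signed measure $g\,1_{\{|u\phi(s-k)|>c\}}\,ds\,\nu(du)$ has zero image under $(s,u)\mapsto ub(s)$. This map is a Borel injection by Lemma 1, so it sends Borel sets to Borel sets. The measure is therefore zero. Since $b(s)\ne0$ a.e., we get $g=0$.

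In that case, the right side of (11) is the variance of the Gaussian part of $e'$. Its infimum over $e'$ is $J(\sigma^2)$. Conversely, revealing all the jumps leaves a Gaussian problem whose minimal risk is $J(\sigma^2)$. Hence $J(1)-D_T\ge J(\sigma^2)$ for every $T$. This proves Theorem 2.

*Step 3—The equality cases:* For finitely supported $\xi$,

$$E\big[e_Te^{j\xi\cdot Z_T}\big]=-jT\,\partial_{\xi_0}\Theta(0,\xi)\,e^{T\Theta(0,\xi)}.$$

Thus $D_T=0$ if and only if $\partial_{\xi_0}\Theta(0,\cdot)\equiv0$. This condition does not involve $T$.

Suppose that it holds and that $\nu\ne0$. Then (11), with $e'=e$, gives $u\psi\perp\mathcal H$. Hence $\psi\perp V$, and $\Lambda=0$ by (4). Unless the operator is the ordinary derivative, we also get $\psi=0$. By (3), $e^{-j\omega t}$ is then $2\pi$-periodic, so $t\in\mathbb Z$.

Conversely, in case 1 the variables $e$ and $Z$ are jointly Gaussian and uncorrelated. In case 2, $e=0$. In case 3, $V$ consists of the square-integrable functions that are constant between consecutive integers, and

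$$\partial_{\xi_0}\Theta(0,\xi)=\int\psi(s)f'(\xi\cdot b(s))\,ds.$$

Since $|f'(z)|\le|z|$, the real and imaginary parts of $f'(\xi\cdot b)$ lie in $V$. The integral vanishes by (4). ∎

## Appendix III: The Masking Lemma

Assume (A1) and (A2). Put $\varepsilon=T^{-1/2}$ and $\eta=\varepsilon^\beta$, where $\beta\in(0,1)$ is fixed. A quantity is *negligible* if it is $O(\varepsilon^k)$ for every $k$.

We first put all sources of randomness on one space. Let $\mathcal X=\mathbb R^2\sqcup\mathbb Z$. Let $\mathfrak m$ be the measure $ds\,(\sigma^2\delta_0+u^2\nu)(du)$ on $\mathbb R^2$ and counting measure on $\mathbb Z$. Let $M$ be the random measure made of three independent parts:

- $\sigma$ times a Gaussian white noise on the line $u=0$;
- $\varepsilon u$ times a compensated Poisson measure of intensity $T\,ds\,\nu(du)$;
- the masses $\chi_i$ at the points $i\in\mathbb Z$.

For $\xi=(s,u)$, put $b(\xi)=b(s)$ and $\psi(\xi)=\psi(s)$. For $\xi=i\in\mathbb Z$, put $u=0$, and let $b(\xi)=c_i$ and $\psi(\xi)$ be the coefficients of $\chi_i$ in $Z$ and in $e$. By Lemma 1, the $c_i$ are shifts of one $\ell_1$ sequence, and $\psi$ is summable on $\mathbb Z$. Then

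$$Z=\int b\,dM,\quad e=\int\psi\,dM,\quad \int\psi\,b\,d\mathfrak m=0,\quad \int bb^{\mathsf T}d\mathfrak m=\Sigma.\tag{12}$$

Set $B(\xi)=1+\|b(\xi)\|_1$. Given $L\ge1$, a *test function* is a smooth function $F$ of the coordinates $|k|\le L$, with bounded derivatives and $|F|\le1$. We write $\partial_hF$ for its derivative in the direction $h$.

*Lemma 2:* For large $T$ and every $L$, there are events $G_\xi$, a function $\varrho\ge0$ on $\mathcal X$, and random symmetric multilinear forms $S$ on $\ell_2$ with the following properties. All bounds are uniform in $T$ and $L$.

1) $\|S(h_1,\dots,h_i)\|_q\le C_{i,q}\prod_l\|h_l\|_2$ for every $q<\infty$.
2) Let $\varepsilon B(\xi_l)\le\eta$ for $l\le i$, and put $G=\bigcap_lG_{\xi_l}$ and $b_l=b(\xi_l)$. Then $P(G_{\xi_l}^c)\le\varrho(\xi_l)^2$, and every test function satisfies

$$\big|E[1_G\,\partial_{b_1}\cdots\partial_{b_i}F(Z)]\big|\le C_i\prod_lB(\xi_l),\tag{13}$$

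$$\big|E[1_G\,\partial_{b_1}\cdots\partial_{b_i}F(Z)]-E[S(b_1,\dots,b_i)F(Z)]\big|\le C_i\prod_lB(\xi_l)\sum_l\varrho(\xi_l).\tag{14}$$

3) On $\mathbb R^2$, $\varrho$ is a 1-periodic function of $s$ with negligible $L_2(0,1)$ norm. On $\mathbb Z$, it is a negligible constant.
4) The event $G_\xi$ is certain if $\sigma>0$ or $\xi\in\mathbb Z$. For a fixed $u_1>0$, all the events are determined by the jumps with $|u|\ge u_1$ and by independent auxiliary randomness.

*Proof:* Extracting a smooth component and integrating by parts is a standard use of a condition such as (A1); see [15]. The difficulty here is that the covariance of this component may be singular, and that $L$ is arbitrary.

*Step 1—Integration by parts:* Let $k_0$ be independent and uniform on $\{-L,\dots,L\}$. Restrict all vectors to the window $k_0+\{-2L,\dots,2L\}$. It has $n_L=4L+1$ points and contains every coordinate used by $F$. On this window we write

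$$Z=\sum_lv_l(U_l-EU_l)+Z',$$

where the $U_l$ are independent given $k_0$, the columns $v_l$, and $Z'$. The choice depends on $\sigma$.

- If $\sigma>0$, the $v_l$ are the columns of the square root of the covariance of the Gaussian part of $Z$. The $U_l$ are standard normal.
- If $\sigma=0$, choose $\lambda>0$ and a probability density $\pi$ with $\lambda\pi(u)du\le\nu(du)$. Take $\pi$ to be a shifted and rescaled copy of the bump $e^{-1/(1-u^2)}$, supported in $\{|u|\ge u_1\}$. Let $\mathcal E=\{s:\varepsilon B(s)\le\eta\}$. By thinning, extract a Poisson process of jumps $(s_l,U_l)$ with intensity $\lambda T1_{\mathcal E}(s)\pi(u)\,ds\,du$, and give them the columns $\varepsilon b(s_l)$. Include also the variables $\chi_i$, with the columns $c_i$.

Put $Ah=(v_l\cdot h)_l$ and $\Gamma=A^*A=\sum_lv_lv_l^{\mathsf T}$. Given $k_0$ and the columns, integration by parts in the $U_l$ yields

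$$E[\partial_{A^*z_1}\cdots\partial_{A^*z_i}F(Z)]=E[\mathsf S(z_1,\dots,z_i)F(Z)],\qquad \|\mathsf S(z_1,\dots,z_i)\|_q\le C_{i,q}\prod_l\|z_l\|_2.\tag{15}$$

To check the bound, let $\pi_l$ be the density of $U_l$ and let $z$ have finite support. Then $\mathsf S(z,\dots,z)$ is the $i$th derivative at $y=0$ of $\prod_l\pi_l(U_l-yz[l])/\pi_l(U_l)$. It is a polynomial, homogeneous of weighted degree $i$, in the sums

$$\sum_lz[l]^k(\log\pi_l)^{(k)}(U_l),\qquad 1\le k\le i.$$

All these logarithmic derivatives have moments of every order. The $k$th sum has $L_q$ norm $O(\|z\|_2^k)$. For $k=1$, this is the Marcinkiewicz–Zygmund inequality for centered variables. For $k\ge2$, it is the triangle inequality. Polarization and approximation give (15).

If $\sigma>0$, then $\Gamma\ge\sigma^2I$. The lemma follows with $\varrho=0$ and $S(h_1,\dots,h_i)=\mathsf S(A\Gamma^{-1}h_1,\dots,A\Gamma^{-1}h_i)$. From now on, $\sigma=0$. In Steps 2 and 3 we condition on $k_0$.

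*Step 2—Few eigenvalues are small:* Let $\Gamma_1\le\Gamma$ be the contribution of the jump columns. Orthonormality and Young's inequality give

$$E\Gamma_1=\lambda\int_{\mathcal E}bb^{\mathsf T}ds\ge\lambda\Big(1-\int_{(0,1)\setminus\mathcal E}B^2ds\Big)I=\lambda(1-o(1))I.$$

Each summand $X$ of $\Gamma_1/\eta^2$ satisfies $0\le X\le I$, so $e^{-X}\le I-(1-e^{-1})X$. We follow Ahlswede and Winter [16]. Restrict the positions to a bounded interval, condition on their number, and apply the Golden–Thompson inequality to one summand at a time. Averaging over the Poisson number and enlarging the interval gives

$$E\operatorname{tr}e^{-\Gamma_1/\eta^2}\le n_L\exp\big(-(1-e^{-1})\lambda(1-o(1))/\eta^2\big).$$

Let $\Pi$ be the spectral projector of $\Gamma$ on $[0,\lambda/2)$. Since $\Gamma\ge\Gamma_1$, we have $\operatorname{tr}\Pi\le e^{\lambda/(2\eta^2)}\operatorname{tr}e^{-\Gamma_1/\eta^2}$. For large $T$, it follows that

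$$E\operatorname{tr}\Pi\le n_L\delta^2,\qquad \delta=e^{-\lambda/(20\eta^2)}.\tag{16}$$

With $\Gamma^+$ the pseudoinverse, define

$$Q=A\Gamma^+(I-\Pi),\qquad S(h_1,\dots,h_i)=\mathsf S(Qh_1,\dots,Qh_i).$$

Since $\|Q\|^2\le2/\lambda$, property 1 holds.

*Step 3—Exact reproduction of a direction:* Put $z(\xi)=A\Gamma^+b(\xi)$. If $b=b(\xi)$ is in the range of $\Gamma$, then

$$A^*z(\xi)=b,\qquad \|z(\xi)-Qb\|_2^2=b^{\mathsf T}\Gamma^+\Pi b.$$

Each noise column $c_i$ is in that range. Moreover, $c_i^{\mathsf T}\Gamma^+c_i\le1$ and $\sum_ic_i^{\mathsf T}\Gamma^+\Pi c_i\le\operatorname{tr}\Pi$.

For the directions $b(s)$ we use a leave-one-out argument on leverage scores, of the kind used for random row sampling in [17]. For $s\in\mathcal E$ and $y>0$, set

$$q_y=b(s)^{\mathsf T}(\Gamma+y)^{-1}b(s),\qquad l_y=\frac{\varepsilon^2q_y}{1+\varepsilon^2q_y}.$$

Define $q_0$ and $l_0$ as monotone limits. The vector $b(s)$ is in the range of $\Gamma$ exactly when $q_0<\infty$.

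By the Sherman–Morrison formula, $l_y=v^{\mathsf T}(\Gamma+vv^{\mathsf T}+y)^{-1}v$ with $v=\varepsilon b(s)$. The Mecke formula [18, Theorem 4.1] states that a Poisson process $\Xi$ of intensity $\mu$ satisfies $E\sum_{s\in\Xi}g(s,\Xi)=\int Eg(s,\Xi\cup\{s\})\,\mu(ds)$ for $g\ge0$. Hence

$$\lambda T\int_{\mathcal E}El_y\,ds=E\operatorname{tr}\Gamma_1(\Gamma+y)^{-1}.$$

For $y<\delta$, the matrix $(\Gamma+y)^{-1}-(\Gamma+\delta)^{-1}$ is positive. Replacing $\Gamma_1$ by $\Gamma$ and letting $y\to0$, we obtain from (16)

$$\lambda T\int_{\mathcal E}E(l_0-l_\delta)\,ds\le E\operatorname{tr}\delta(\Gamma+\delta)^{-1}\le Cn_L\delta.$$

Orthonormality also gives $\int E\|\Pi b(s)\|_2^2\,ds=E\operatorname{tr}\Pi\le n_L\delta^2$. For $\xi=(s,u)$, define

$$G_\xi=\big\{T(l_0-l_\delta)\le\delta^{1/2},\ \ \|\Pi b(s)\|_2^2\le\delta^{3/2}\big\}.$$

By Markov's inequality, $\int_{\mathcal E}P(G_\xi^c)\,ds\le Cn_L\delta^{1/2}$.

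On $G_\xi$ we have $l_\delta\le\varepsilon^2q_\delta\le2\eta^2/\lambda+\delta^{1/2}$. So $l_0\le1/2$ for large $T$, and

$$q_0-q_\delta=\frac{T(l_0-l_\delta)}{(1-l_0)(1-l_\delta)}\le4\delta^{1/2}.$$

Thus $b(s)$ is in the range of $\Gamma$. The spectral decomposition of $\Gamma$ gives

$$b^{\mathsf T}\Gamma^+\Pi b\le q_0-q_\delta+\|\Pi b\|_2^2/\delta\le5\delta^{1/2}.$$

*Step 4—Averaging over the window:* For $\varepsilon B(\xi)\le\eta$, consider the defect

$$P(G_\xi^c)+E\big[1_{G_\xi}\|z(\xi)-Qb(\xi)\|_2^2\big].$$

Let $\varrho_0(\xi)$ be its value given $k_0=0$, and put $\varrho_0=0$ elsewhere. By Step 3, its integral in $s$ and its sum over $\mathbb Z$ are at most $Cn_L\delta^{1/2}$. By stationarity, the unconditional defect is at most

$$\varrho(\xi)^2:=\frac1{2L+1}\sum_{k\in\mathbb Z}\varrho_0(\xi-k),$$

where the shift acts on $s$ or on $i$. This function has property 3.

On $G_\xi$ we have $\|z(\xi)\|_2\le CB(\xi)$. Apply (15) to the vectors $1_Gz(\xi_l)$ to get (13). Then replace these vectors one at a time by $Qb_l$. Multilinearity and the Cauchy–Schwarz inequality give (14). Property 4 holds by construction. ∎

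## Appendix IV: Proof of Theorem 3

We keep the notation of Appendix III. By martingale convergence, choose $L=L(T)$ so that $\mathcal F=\sigma(Z_k:|k|\le L)$ satisfies

$$\|E[e\mid\mathcal F]\|_2^2\ge D_T-T^{-3}.$$

For integrable $X$, the norm $\|E[X\mid\mathcal F]\|_1$ is the supremum of $E[XF(Z)]$ over test functions.

For $\xi\in\mathcal X$, define

$$\nabla_\xi F(z)=\int_0^1\partial_{b(\xi)}F\big(z+y\varepsilon u\,b(\xi)\big)\,dy.$$

This is a difference quotient if $u\ne0$ and a derivative if $u=0$. Let $I_i$ be the $i$-fold Wiener–Itô integral with respect to $M$, with Wick products in the $\chi_i$. We use the standard norm bound and duality formula [19], [20]:

$$\|I_i(g)\|_2^2\le i!\,\|g\|_2^2,\qquad E[I_i(g)F(Z)]=\int g\;E[\nabla_{\xi_1}\cdots\nabla_{\xi_i}F(Z)]\,d\mathfrak m^{\otimes i}.\tag{17}$$

Let $\mathcal X'=\{\xi:\varepsilon\max(1,|u|)B(\xi)\le\eta\}$. Call a function $g$ on $\mathcal X$ *localized* if it is summable on $\mathbb Z$ and, on $\mathbb R^2$, is a function of $s$ in $\mathcal L_2$. For such a function, $\int|g|B\,d\mathfrak m<\infty$. Moreover, $\int_{\mathcal X'}|g|B^i\varrho\,d\mathfrak m$ is negligible for each $i$, because $B\le1/\varepsilon$ on $\mathcal X'$.

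*Step 1—Identification of $S$:* Let $g_1,\dots,g_i$ be localized, and put $h_l=\int g_lb\,d\mathfrak m\in\ell_1$. We claim that

$$\big\|E\big[I_i(g_1\otimes\dots\otimes g_i)-S(h_1,\dots,h_i)\mid\mathcal F\big]\big\|_1\to0.\tag{18}$$

Restrict each $g_l$ to $\mathcal X'\setminus\{0<|u|<\varepsilon\}$. By dominated convergence, this changes both random variables by $o(1)$ in $L_2$. Apply (17), and split the expectation according to $G=\bigcap_lG_{\xi_l}$.

The complement of $G$ occurs only when $\sigma=0$. There, each difference quotient costs a factor of at most $2/\varepsilon^2$. Derivatives in the directions $c_i$ are removed by integrating by parts in the $\chi_i$, which are independent of $G$. The contribution is $O(\varepsilon^{-2i}\sum_l\varrho(\xi_l))$, and it is negligible after integration.

On $G$, apply (13) of order $i+1$ to translates of $F$. It shows that replacing all the $\nabla_{\xi_l}$ by $\partial_{b(\xi_l)}$ costs $O(\eta\prod_lB(\xi_l))$. Now apply (14) and integrate. This proves (18).

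Take $i=1$ and $g_1=\psi$. By (12), $h_1=0$, so $E[e\mid\mathcal F]\to0$ in $L_1$. The variable $e$ converges in law to a Gaussian variable of the same variance, so the family $e^2$ is uniformly integrable as $T\to\infty$. The convergence therefore holds in $L_2$. This proves part 1.

*Step 2—Expansion of the conditional mean:* Under the assumptions of part 2, decrease $p>2m$ if necessary so that $H>1/2-1/p$. Choose $\beta$ with $(1-\beta)(p-2)>2m-2$. Then

$$(\varepsilon/\eta)^{p-2}=o(\varepsilon^{2m-2}).$$

By Lemma 1 and Hölder's inequality,

$$\int\max(1,|u|)^{p-2}\,|\psi|^kB^{p-k}\,d\mathfrak m<\infty,\qquad 1\le k\le4.\tag{19}$$

Write $e=e'+e''$, where

$$e''=\int\psi\,\big(1_{\mathcal X\setminus\mathcal X'}+1_{\mathcal X'}1_{\{|u|<u_1\}}1_{G_\xi^c}\big)\,dM.$$

By property 4 of Lemma 2, the random part of the integrand is independent of the part of $M$ on which it acts. Since $\psi^2$ is localized, (19) gives

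$$\|e''\|_2^2\le C(\varepsilon/\eta)^{p-2}+\int_{\mathcal X'}\psi^2\varrho\,d\mathfrak m=o(\varepsilon^{2m-2}).$$

Also, $e'$ is bounded in $L_4$. This follows from (19) and the identity $EI_1(g)^4=3\|g\|_2^4+\varepsilon^2\int u^2g^4d\mathfrak m$, used conditionally for the random integrand.

Apply (17) in the same conditional way. For $|u|\ge u_1$ we have $|\nabla_\xi F|\le2/(\varepsilon u_1)$. Hence, up to a negligible term,

$$E[e'F(Z)]=\int_{\mathcal X'}\psi\;E[1_{G_\xi}\nabla_\xi F(Z)]\,d\mathfrak m.$$

Expand $\nabla_\xi F$ by Taylor's formula to a fixed order $n_0\ge m$. Use (14) for the main terms and (13) for the remainder. Uniformly over test functions,

$$E[e'F(Z)]=E[XF(Z)]+O(\eta^{n_0}),\tag{20}$$

where

$$X=\sum_{i=1}^{n_0}\frac{\varepsilon^{i-1}}{i!}S(C_i'),\qquad C_i'=\int_{\mathcal X'}\psi\,u^{i-1}b^{\otimes i}\,d\mathfrak m.$$

Here $S$ is extended linearly to summable tensors, and $\|S(C_i')\|_q=O(\|C_i'\|_1)$.

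For $i\le m$, let $C_i$ be the same integral over all of $\mathcal X$. By (12), $C_1=0$. For $i\ge2$,

$$C_i=\kappa_{i+1}\int\psi(s)b(s)^{\otimes i}ds.$$

Thus $C_i=0$ for $i<m$. From (19) we obtain

$$\varepsilon^{i-1}\|C_i'-C_i\|_1=O\big((\varepsilon/\eta)^{p-2}\big)\quad(i\le m),\qquad \varepsilon^{i-1}\|C_i'\|_1=O(\varepsilon^{m-1}\eta)\quad(i>m).$$

So $X=\varepsilon^{m-1}S(C_m)/m!+o(\varepsilon^{m-1})$ in $L_4$.

By (20) and the inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$, the $L_2$ norm of $E[e'-X\mid\mathcal F]$ is $O(\eta^{n_0/3})$. Taking $n_0$ large, we conclude that

$$E[e\mid\mathcal F]=\frac{\varepsilon^{m-1}}{m!}E[S(C_m)\mid\mathcal F]+o(\varepsilon^{m-1})\quad\text{in }L_2.\tag{21}$$

*Step 3—Upper bound:* For a tensor $c$ of order $m$, put $\|c\|_*^2=\langle c,(\Sigma^{-1})^{\otimes m}c\rangle$. The right side of (6) is $\|C_m\|_*^2/m!$. It is finite because $C_m$ is summable and $\Sigma\ge I$.

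The functions $g_k=(\Sigma^{-1}b)_k$ are localized, by Lemma 1. By (12), $\int g_kb\,d\mathfrak m$ is the $k$th unit vector and $\int g_kg_l\,d\mathfrak m=(\Sigma^{-1})_{kl}$. For finitely supported $c$, set

$$g=\sum c_{k_1\dots k_m}\,g_{k_1}\otimes\dots\otimes g_{k_m},$$

so that $\|g\|_2=\|c\|_*$.

By (18), the difference between $E[S(c)\mid\mathcal F]$ and $E[I_m(g)\mid\mathcal F]$ tends to zero in probability. The first variable is bounded in $L_4$, so events of vanishing probability contribute $o(1)$ to its $L_2$ norm. With (17), this gives

$$\limsup_{T\to\infty}\|E[S(c)\mid\mathcal F]\|_2^2\le m!\,\|c\|_*^2.$$

By approximation in $\ell_1$, the bound extends to $c=C_m$. Then (21) yields $\limsup T^{m-1}D_T\le\|C_m\|_*^2/m!$.

*Step 4—Lower bound:* For a finitely supported symmetric tensor $c\ne0$, let

$$P=\sum c_{k_1\dots k_m}:\!Z_{k_1}\cdots Z_{k_m}\!:,$$

where the colons denote the Hermite polynomial associated with the covariance $\Sigma$. Since $e$ is centered and uncorrelated with $Z$, only the joint cumulant of order $m+1$ contributes to $E[eP]$. Thus

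$$E[eP]=\varepsilon^{m-1}\langle c,C_m\rangle.$$

The cumulants of $Z$ of orders $3$ to $2m$ are finite and $O(\varepsilon)$. Hence $EP^2\to m!\langle c,\Sigma^{\otimes m}c\rangle$. Since $D_T\ge(E[eP])^2/EP^2$,

$$\liminf_{T\to\infty}T^{m-1}D_T\ge\sup_c\frac{\langle c,C_m\rangle^2}{m!\,\langle c,\Sigma^{\otimes m}c\rangle}=\frac{\|C_m\|_*^2}{m!}.$$

This proves (6).

Finally, $\kappa_{m+1}\ne0$ whenever $\nu\ne0$, and $\Sigma$ is bounded. By part 3 of Lemma 1, $C_m\ne0$ outside the cases of Theorem 1. The limit is then strictly positive. ∎
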